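# Spare Dimensions in Polyhedral Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The embedding dimension of a discrete loss is the least $d$ for which a polyhedral surrogate on $\mathbb R^d$ embeds it. We ask whether a prediction space of this minimum dimension can still have room for another task. It can. For every $j$ there is a loss of embedding dimension $O(j)$ to which *any* loss of embedding dimension at most $j$ can be added, with a small positive weight, without raising the dimension at all. The underlying construction is a loss of embedding dimension at least $d$ whose sum with any lightly weighted $d'$-embeddable loss embeds in $\max\{d,d'\}+11$ dimensions. Moreover, $k$ equally weighted copies of it embed in $d+11k$ dimensions. In contrast, embedding dimension is additive over tasks of dimension at most two. We also show that the quadratic feasibility program of Finocchiaro, Frongillo and Waggoner limits the first kind of saving but not the second.

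**Keywords:** Polyhedral surrogates, embedding dimension, multi-task prediction

## 1. Introduction

A model is often asked to make several discrete predictions about one input, and is charged a weighted sum of the losses. The usual convex surrogate gives each task its own block of outputs, so the dimension of the prediction space is the sum of the dimensions of the tasks.

Finocchiaro et al. (2020) measure the dimension of one task $\ell$ by its *embedding dimension* $\operatorname{ed}(\ell)$. This is the smallest dimension in which the predictions can be placed so that a polyhedral surrogate reproduces their losses and their optimality. By definition, none of these dimensions can be removed. We ask whether they can be reused: must a second task make the prediction space larger?

For tasks of dimension one or two it must, and the dimensions add exactly (§ 3). In higher dimensions, a task can make room for an arbitrary second one (§ 4). For every $d\ge2$ we construct a loss $\ell$ with $\operatorname{ed}(\ell)\ge d$ such that
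$$\operatorname{ed}(\ell\oplus\lambda\ell')\le\max\{d,\operatorname{ed}(\ell')\}+11$$
for every discrete loss $\ell'$ and all small $\lambda>0$. Here $\oplus$ is the sum of tasks, whose labels may be arbitrarily correlated. Thus the sum costs no more than its larger term, up to an absolute constant. We deduce that every task can be added to some other task at no cost. Small weights are not the only source of savings: $k$ equally weighted copies of $\ell$ need at most $d+11k$ dimensions, against an unavoidable $\max\{d,2k\}$.

Finocchiaro et al. (2020) split embeddability into *optimality*, a condition on one prediction at a time, and *monotonicity*, which joins the predictions into one convex function. This split separates our two savings (§ 5). Dimensions required by optimality can never be lent to a classification task, yet they can be shared among copies of the task that requires them.

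### 1.1. Related work

Embeddings are due to Finocchiaro et al. (2019, 2022), who prove that they yield calibrated surrogates and amount to equality of Bayes risks. Finocchiaro et al. (2020) introduce embedding dimension, characterize dimension one, and express optimality as a quadratic feasibility program. Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) give lower bounds for general convex surrogates. Zhang (2026a,b) proves such bounds for the multi-label F1 and Jaccard losses. Nueve et al. (2024) save dimensions by giving up consistency on part of the simplex, whereas our surrogates are consistent everywhere. We know of no earlier study of whether embedding dimension is additive.

Additivity is known to fail for topological dimension (Pontryagin, 1930) and for communication complexity (Feder et al., 1995). Our proofs use three existing ideas:

- Hatami et al. (2022) use the Borsuk–Ulam theorem to show that a large margin does not imply a low dimension. The first half of Lemma 10 is a version of their argument.
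- Its second half counts sign patterns in the manner of Alon et al. (1985), on the point–line grid of Elekes (2002).
- Section 3 rests on the non-embeddability of products of graphs (Skopenkov, 2003).

## 2. Setting

A discrete loss is a map $\ell:\mathcal R\to\mathbb R^{\mathcal Y}$, where the sets of reports $\mathcal R$ and labels $\mathcal Y$ are finite. We allow negative entries, since adding a constant changes nothing below. The Bayes risk at $p\in\Delta_{\mathcal Y}$ is $H(p)=\min_r\langle p,\ell(r)\rangle$. The *level set* $\gamma_r$ consists of those $p$ at which $r$ attains this minimum.

A loss is *non-redundant* if each report is uniquely optimal for some $p$. Merging duplicate reports and deleting those that are never uniquely optimal gives a non-redundant loss with the same Bayes risk. The next definition is applied to that reduced loss.

**Definition 1 (Embedding dimension; Finocchiaro et al., 2020)** *A surrogate $L:\mathbb R^D\to\mathbb R^{\mathcal Y}$ is* polyhedral *if each coordinate is a maximum of finitely many affine functions. It* embeds *$\ell$ through an injection $\varphi:\mathcal R\to\mathbb R^D$ if $L(\varphi(r))=\ell(r)$, and $\varphi(r)$ minimizes $\langle p,L(\cdot)\rangle$ exactly when $p\in\gamma_r$. The least $D$ admitting such a polyhedral $L$ is $\operatorname{ed}(\ell)$.*

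**Definition 2 (Sum of tasks)** *The loss $\ell_1\oplus\dots\oplus\ell_k$ has reports $(r_1,\dots,r_k)$, labels $(y_1,\dots,y_k)$, and value $\sum_t\ell_t(r_t)_{y_t}$. The sum of $k$ copies of $\ell$ is written $\ell^{\oplus k}$.*

The Bayes risk of a sum is the sum of the Bayes risks at the marginal distributions. Positive weights on the tasks do not change the level sets. Hence a surrogate embedding $\ell\oplus\lambda\ell'$ is also calibrated for $\ell\oplus\ell'$.

We will work with $\varphi$ alone. For a function $f$ on $\mathcal R$ and $\mu\in\Delta_{\mathcal R}$, write $f(\mu)=\sum_r\mu(r)f(r)$. A *random pair* $(y,\mu)$ is a random element of $\mathcal Y\times\Delta_{\mathcal R}$ with finitely many outcomes, each of positive probability. If $y$ has law $p$, the *excess* of the pair is
$$\mathcal E=\mathbb E\,\ell(\mu)_y-H(p).$$
The excess can be negative, because $\mu$ may depend on $y$. We write $\|\cdot\|$ for the Euclidean norm.

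**Definition 3 (Sound map)** *A map $\varphi:\mathcal R\to\mathbb R^D$ is* sound *if $\mathcal E\ge0$ for every random pair in which $\varphi(\mu)$ is deterministic. It is* $\eta$-sound *if $\|\varphi(r)\|\le1$ for all $r$, and $\mathcal E\ge-\eta\,\mathbb E\|\varphi(\mu)-u\|$ for every random pair and every $u\in\mathbb R^D$.*

**Lemma 4** *The following are equivalent: (i) $\operatorname{ed}(\ell)\le D$; (ii) $\ell$ has an $\eta$-sound map into $\mathbb R^D$ for some $\eta$; (iii) $\ell$ has a sound map into $\mathbb R^D$.*

The proof is in Appendix A. The excess of a random pair for a sum is the sum of the excesses of its marginal pairs, so sound maps can be concatenated. Conversely, a sound map for a sum restricts to one task when we fix a label, and a report optimal for it, in every other task. Therefore
$$\max_t\operatorname{ed}(\ell_t)\ \le\ \operatorname{ed}(\ell_1\oplus\dots\oplus\ell_k)\ \le\ \sum_t\operatorname{ed}(\ell_t).\tag{1}$$
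If $\varphi_1,\dots,\varphi_k$ are $\eta$-sound, then $(\varphi_1,\dots,\varphi_k)/\sqrt k$ is $k^{3/2}\eta$-sound for the sum. An $\eta$-sound map for $\ell$ is $\lambda\eta$-sound for $\lambda\ell$.

## 3. One- and two-dimensional tasks

In this section we show that the upper bound in (1) is exact when every task has dimension at most two.

**Theorem 5** *For all discrete losses, $\operatorname{ed}(\ell_1\oplus\dots\oplus\ell_k)\ge\sum_t\min\{\operatorname{ed}(\ell_t),2\}$.*

Call $\mu\in\Delta_{\mathcal R}$ *efficient* if all reports in its support are optimal for one common full-support distribution. A *triod* is a union of three segments that meet only in a common endpoint. The next lemma is proved in Appendix A.

**Lemma 6** *Let $\ell$ be non-redundant. If $\operatorname{ed}(\ell)\ge1$, there is a segment of efficient mixtures on which $\mu\mapsto\ell(\mu)$ is injective. If $\operatorname{ed}(\ell)\ge2$, there is such a triod.*

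**Proof of Theorem 5** Assume the tasks are non-redundant, and discard those of dimension zero. Let $J_t$ be the segment or triod for task $t$, and let $L$ embed the sum through $\varphi$ in $\mathbb R^D$.

For $\mu_t\in J_t$, the product $\mu=\bigotimes_t\mu_t$ is efficient. A combination of the coordinates of $L$ with strictly positive weights is therefore constant on $\operatorname{conv}\varphi(\operatorname{supp}\mu)$. Each coordinate is convex, so each is affine there. Hence
$$L(\varphi(\mu))_y=\sum_t\ell_t(\mu_t)_{y_t}.$$
This determines each vector $\ell_t(\mu_t)$ up to an additive constant. Efficiency fixes the constant, since $\min_p\big(\langle p,\ell_t(\mu_t)\rangle-H_t(p)\big)=0$.

Thus $(\mu_t)_t\mapsto\varphi(\mu)$ is a continuous injection of $\prod_tJ_t$ into $\mathbb R^D$. A product of $a$ triods and $b$ segments has no topological embedding in $\mathbb R^{2a+b-1}$ (Skopenkov, 2003, Theorem 1). ∎

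## 4. Higher dimensions

Our main result shows that in higher dimensions the lower bound in (1) can be nearly exact, whatever the second task is.

**Theorem 7** *For every $d\ge2$ there is a discrete loss $\ell$ such that:*

1. *$\operatorname{ed}(\ell)\ge d$;*
2. *for every discrete loss $\ell'$ and all sufficiently small $\lambda>0$, we have $\operatorname{ed}(\ell\oplus\lambda\ell')\le\max\{d,\operatorname{ed}(\ell')\}+11$;*
3. *for every $k\ge1$, we have $\operatorname{ed}(\ell^{\oplus k})\le d+11k$.*

**Corollary 8** *For every $j\ge1$ there is a discrete loss $\ell^\star$ with $\operatorname{ed}(\ell^\star)\le12j+11$ such that*
$$\operatorname{ed}(\ell^\star\oplus\lambda\ell')=\operatorname{ed}(\ell^\star)$$
*for every $\ell'$ with $\operatorname{ed}(\ell')\le j$ and all sufficiently small $\lambda>0$.*

The loss will require many pairs of sets of reports to have disjoint convex hulls. Meeting all these requirements takes $d$ dimensions. However, each requirement matters only near one distribution, and there it uses only one direction. Ten further coordinates handle all other distributions.

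A second task can use the same $d$ dimensions, provided it is tilted away from the one direction in use. For equal copies, the danger is that the directions used by different copies cancel. We prevent this by making the special distributions arithmetically incompatible.

### 4.1. Setup: directions, thresholds and lines

Fix $d\ge2$. Choose $B\ge1$ with the following property. Whenever $A\subseteq[d]$ and $\Sigma\subseteq\{\pm1\}^A$, every vector in $\{0,1\}^A$ that can be written as $\sum_{\sigma\in\Sigma}c_\sigma\sigma$ with $\sum c_\sigma=0$ can be so written with $\sum|c_\sigma|\le B$. There are finitely many cases, so $B$ exists.

Put $\delta=1/(20Bd)$. Let $Q=\{q_1,\dots,q_N\}$ be a set of unit vectors in $\mathbb R^d$ such that every unit vector is at distance less than $\delta$ from $Q$.

**Lemma 9** *There are $\theta:Q\to(0,\frac14)$ and $\tau\in(0,\frac1{20}]$ with the following property. Let $A\subseteq[d]$, let $v_t\in Q$ for $t\in A$, and let $\Sigma\subseteq\{\pm1\}^A$. Suppose $(\theta(v_t))_{t\in A}$ is within $4\tau$ of $\operatorname{conv}\Sigma$ in the maximum norm. Then for each $q\in Q$ there are numbers $(c_\sigma)_{\sigma\in\Sigma}$ with*
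$$\sum_\sigma c_\sigma=0,\qquad\sum_\sigma|c_\sigma|\le B,\qquad\sum_\sigma c_\sigma\sigma_t=\mathbf 1\{v_t=q\}\quad(t\in A).$$

**Proof** For each of the finitely many triples $(A,v,\Sigma)$, the set of $\theta\in\mathbb R^Q$ with $(\theta(v_t))_t\in\operatorname{aff}\Sigma$ is a possibly empty affine subspace. Choose $\theta$ outside all those that are proper. Then choose $\tau$ so that $4\tau$ is less than every nonzero distance from $(\theta(v_t))_t$ to $\operatorname{aff}\Sigma$.

Under the hypothesis this distance is zero, so the corresponding subspace is all of $\mathbb R^Q$. Hence $\operatorname{aff}\Sigma$ contains both $0$ and $(\mathbf 1\{v_t=q\})_t$. Subtract their affine representations and use the definition of $B$. ∎

For an integer $S$, let $X=[N]\times[2NS]$. Let $I$ be the family of $NS^2$ *lines*
$$\{(s,\,as+a'):s\in[N]\}\subseteq X,\qquad a\in[S],\ a'\in[NS].$$
Two distinct lines share at most one point. Define $w:X\to Q$ by $w(s,z)=q_s$. It maps each line bijectively onto $Q$.

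Each line $i$ will receive a direction $v_i\in Q$. For $\sigma=\pm1$, define the *block*
$$X_{i,\sigma}=\{x\in i:\|w(x)-\sigma v_i\|\le2\delta\}.$$
The two blocks of a line are nonempty and disjoint.

**Lemma 10** *For large $S$, the directions can be chosen so that for every $f:X\to\mathbb R^{d-1}$, some line $i$ has $\operatorname{conv}f(X_{i,1})\cap\operatorname{conv}f(X_{i,-1})\ne\emptyset$.*

**Proof** Fix $f$ and a line $i$. Call $v\in Q$ *bad* if the choice $v_i=v$ makes the two hulls meet. For unit vectors $u$, set
$$F(u)=\frac{\sum_{x\in i}(\delta-\|w(x)-u\|)_+\,f(x)}{\sum_{x\in i}(\delta-\|w(x)-u\|)_+}\in\mathbb R^{d-1}.$$
By the Borsuk–Ulam theorem, $F(u)=F(-u)$ for some $u$. Any $v\in Q$ within $\delta$ of this $u$ is bad. So every line has a bad direction.

By the Tarski–Seidenberg theorem, the set of bad directions is determined by the signs of finitely many polynomials in the values of $f$ on the line. Their number and degrees do not depend on $S$. Over all lines we obtain $O(S^2)$ polynomials in $2(d-1)N^2S$ variables.

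Any $h\ge n$ polynomials of degree at most $b$ in $n$ variables realize at most $O(bh/n)^n$ sign patterns, zeros included (Warren, 1968; Pollack and Roy, 1993). So there are $\exp(O(S\log S))$ patterns to consider.

Choose the $v_i$ independently and uniformly. For a fixed realizable pattern, the probability that no line receives a bad direction is at most $(1-1/N)^{NS^2}\le\exp(-S^2)$. A union bound finishes the proof. ∎

Fix such $S$ and $(v_i)$, and set
$$\varepsilon=\frac{\delta\tau^2}4,\qquad K=|I|^3,\qquad\kappa=\frac{\varepsilon}{K|I|},\qquad C=\frac{2(2NS)^2}{\kappa},\qquad M=4C.$$

**Definition 11 (The loss)** *The labels are the pairs $y=(i,\sigma)\in I\times\{\pm1\}$. Put $h_y=\sigma-\theta(v_i)$. The reports are the* points *$x\in X$ and the* bets *$(g,\bot)$ and $(g,i')$, where $g=\pm1$ and $i'\in I$. Their losses are*
$$\ell(g,\bot)_y=gh_y+1,\qquad\ell(g,i')_y=gh_y+K\,\mathbf 1\{i'\ne i\},\qquad\ell(x)_y=-\varepsilon+M\,\mathbf 1\{x\notin X_y\}.$$

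The *balanced distribution* of line $i$ gives probability $(1+\sigma\theta(v_i))/2$ to $(i,\sigma)$. Under it $\mathbb Eh_y=0$, so the best bets have expected loss $0$. Every point misses at least one of the two blocks, and has expected loss at least $3M/8-\varepsilon>0$. The Bayes risk is therefore $0$.

**Proof of Theorem 7(1)** Given $\varphi:\mathcal R\to\mathbb R^{d-1}$, Lemma 10 supplies a line $i$ and mixtures $\mu_\sigma$ on $X_{i,\sigma}$ with $\varphi(\mu_1)=\varphi(\mu_{-1})$. Draw $(i,\sigma)$ from the balanced distribution and take $\mu=\mu_\sigma$. The excess is $-\varepsilon$, so $\varphi$ is not sound. ∎

### 4.2. Ten private coordinates

Number the lines by distinct integers $n_i\in[|I|]$. Define $\pi:\mathcal R\to\mathbb R\times\mathbb R^3\times\mathbb R^6$ by
$$\pi(g,\bot)=(g;\,\mathbf 0;\,\mathbf 0),\qquad\pi(g,i)=(g;\,1,n_i,n_i^2;\,\mathbf 0),$$
$$\pi(x)=(0;\,\mathbf 0;\,1,s,z,s^2,sz,z^2)\quad\text{for }x=(s,z)\in X.$$
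Extend $w$ by zero on the bets.

Consider a random pair $(y,\mu)$, with $y=(i,\sigma)$, for which $\pi(\mu)$ is deterministic. Let $i^*$ be a most likely line, and put
$$m=\mu(X),\qquad W=w(\mu),\qquad e=\mathbb E\,\mu(X\setminus X_y),\qquad b=\mathbb Eh_y,\qquad\rho=\Pr(i\ne i^*).$$
Then $m$ is deterministic and $\|W\|\le m$. Let $\omega$ be the maximum, over all outcomes, of the mass that $\mu$ puts on bets other than $(\pm1,i^*)$. Call the pair *critical* if $\rho\le\varepsilon/K$ and $|b|\le\tau$.

The next lemma says that a pair which is not critical pays for any variation in $W$.

**Lemma 12** *Suppose $\pi(\mu)$ is deterministic.*

1. *If the pair is critical, then $\mathcal E\ge Me+\omega/2-2\varepsilon m$.*
2. *Otherwise, $\mathcal E\ge\frac\tau2\,\mathbb E\|W-\overline W\|$ for some deterministic $\overline W\in\mathbb R^d$.*

**Proof** Put $\beta=\min\{1,K\rho\}$. The best bet has expected loss $H_0=\beta-|b|$, so $H(p)\le H_0\le1$.

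*The cost of the bets.* Let $\nu(i')$ be the mass on the two bets $(\pm1,i')$, and let $\nu_\bot$ be the mass on $(\pm1,\bot)$. Both $\nu(I)$ and $\nu_\bot=1-m-\nu(I)$ are deterministic. So is $\sum_{i'}\nu(i')(n_{i'}-n_{i^*})^2$, which lies between $\nu(I\setminus\{i^*\})$ and $|I|^2\nu(I\setminus\{i^*\})$.

Let $e_1=\mathbb E[\nu(I\setminus\{i^*\})\mathbf 1\{i=i^*\}]$. Since $\Pr(i=i^*)\ge1/|I|$, some outcome has $\nu(I\setminus\{i^*\})\le|I|e_1$. Hence every outcome has $\nu(I\setminus\{i^*\})\le Ke_1$. It follows that $\omega\le\nu_\bot+Ke_1$ and
$$\begin{aligned}\nu_\bot+K\,\mathbb E\,\nu(I\setminus\{i\})&\ge\nu_\bot+Ke_1+K\rho\,(\nu(I)-Ke_1)_+\\&\ge\nu_\bot+Ke_1+\beta\,(\nu(I)-Ke_1)\ \ge\ (1-m)\beta+(1-\beta)\omega.\end{aligned}$$
The first coordinate of $\pi(\mu)$ is deterministic and at most $1-m$ in absolute value. So the terms $gh_y$ contribute at least $-(1-m)|b|$ to the expected loss. Adding the points gives
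$$\mathbb E\,\ell(\mu)_y\ge(1-m)H_0+(1-\beta)\omega+Me-\varepsilon m.\tag{2}$$

*The case $\rho\le\varepsilon/K$.* Here $\beta\le\varepsilon$. Subtracting $H_0$ from (2) gives
$$\mathcal E\ge Me+\omega/2+(|b|-2\varepsilon)m.$$
This proves part 1. If $|b|>\tau$, it also proves part 2 with $\overline W=0$.

*The case $\rho>\varepsilon/K$.* Now $i^*$ and some other line $i^{**}$ each have probability at least $\kappa$. Let
$$e_2=\mathbb E\big[\mu(X\setminus i)\,\mathbf 1\{i\in\{i^*,i^{**}\}\}\big]\le e.$$
The quadratic $(z-as-a')^2$ vanishes on its line and lies between $1$ and $(2NS)^2$ on the rest of $X$. Its integral over $X$ against $\mu$ is deterministic. Some outcome has $\mu(X\setminus i^*)\le e_2/\kappa$, so every outcome has $\mu(X\setminus i^*)\le(2NS)^2e_2/\kappa$. The same holds for $i^{**}$. Thus, in every outcome,
$$\mu\big(X\setminus(i^*\cap i^{**})\big)\le Ce_2.\tag{3}$$
From (2) we also have $\mathcal E\ge Me-m(\varepsilon+H(p))$.

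If the two lines are disjoint, (3) gives $Me\ge4m$. Then $\mathcal E\ge2m$, and we take $\overline W=0$.

Otherwise let $x$ be their common point. Put $\alpha=\Pr(x\notin X_y)$ and $\tilde\alpha=\min\{\alpha,1/(2C)\}$. The mass at $x$ is not counted in $e_2$, so (3) gives
$$e\ge e_2+\alpha\,(m-Ce_2)_+\ge e_2/2+\tilde\alpha m.$$
The number $M\tilde\alpha-\varepsilon$ is either the expected loss of $x$ or $2-\varepsilon$. In both cases it is at least $H(p)$. Therefore $\mathcal E\ge Me_2/2=2Ce_2$. By (3), $\|W-m\,w(x)\|\le2Ce_2$ in every outcome, so we take $\overline W=m\,w(x)$. ∎

### 4.3. Adding an arbitrary task

Put $\eta_0=\delta\tau/2$.

**Proposition 13** *If $D\ge d$ and $\ell'$ has an $\eta_0$-sound map $\varphi'$ into $\mathbb R^D$, then $\operatorname{ed}(\ell\oplus\ell')\le D+11$.*

**Proof** Regard $\mathbb R^d$ as a subspace of $\mathbb R^D$. Let $v(r)=v_i$ if $r=(g,i)$ with $i\in I$, and let $v(r)=0$ for all other reports. Define
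$$\varphi(r,r')=\Big(\pi(r),\ \ w(r)+\delta\varphi'(r'),\ \ \delta\langle v(r),\varphi'(r')\rangle\Big)\in\mathbb R^{10}\times\mathbb R^D\times\mathbb R.$$
Take a random pair for the sum whose image under $\varphi$ is deterministic. Let its marginal pairs be $(y,\mu)$ and $(y',\mu')$, with excesses $\mathcal E$ and $\mathcal E'$. We must show $\mathcal E+\mathcal E'\ge0$.

The vector $W+\delta\varphi'(\mu')$ is deterministic. By $\eta_0$-soundness, every deterministic $\overline W$ satisfies
$$\mathcal E'\ge-\tfrac\tau2\,\mathbb E\|W-\overline W\|.\tag{4}$$
If $(y,\mu)$ is not critical, Lemma 12(2) finishes the proof.

Suppose it is critical, and let $v=v_{i^*}$. Take the inner product of $v$ with the second block of the image, and subtract the last coordinate. The result is a deterministic number $\xi$. The bets $(\pm1,i^*)$ contribute nothing to it, so in every outcome
$$|\xi-\langle v,W\rangle|\le\delta(m+2\omega).$$
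The probabilities of the labels $(i^*,\pm1)$ sum to $1-\rho$ and differ by at most $\frac14+\tau+2\rho$. Since $\rho\le\tau\le\frac1{20}$, both are at least $\frac14$. For each $\sigma$ there is therefore an outcome with $y=(i^*,\sigma)$ and $\mu(X\setminus X_y)\le4e$. In that outcome $\sigma\langle v,W\rangle\ge(1-2\delta)m-8e$, and hence
$$\sigma\xi\ge(1-3\delta)m-8e-2\delta\omega.$$
This holds for both signs, so the right side is at most zero. As $\delta\le\frac1{20}$ and $M\ge10$, we get $m\le Me+\omega/2$. Lemma 12(1) now gives
$$\mathcal E\ge(1-2\varepsilon)m\ge\tfrac\tau2\,\mathbb E\|W\|.$$
Add (4) with $\overline W=0$. ∎

**Proof of Theorem 7(2)** By Lemma 4, $\ell'$ has an $\eta$-sound map into $\mathbb R^D$ for some $\eta$, where $D=\max\{d,\operatorname{ed}(\ell')\}$. Apply Proposition 13 to $\lambda\ell'$ whenever $\lambda\eta\le\eta_0$. ∎

**Proof of Corollary 8** Take $\ell$ with $d=12j$. Call a loss *light* if it has an $(\eta_0/42)$-sound map into $\mathbb R^j$. Since $12^{3/2}<42$, a sum of at most twelve light losses has an $\eta_0$-sound map into $\mathbb R^d$. Adding such a sum to $\ell$ therefore gives embedding dimension between $d$ and $d+11$.

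Starting from $\ell$, add light losses one at a time for as long as some choice raises the dimension. A twelfth increase is impossible. The process thus stops at a loss $\ell^\star$ whose dimension is at most $d+11$ and is not raised by any light loss. If $\operatorname{ed}(\ell')\le j$, then $\lambda\ell'$ is light for all small $\lambda$. ∎

### 4.4. Equally weighted copies

**Proof of Theorem 7(3)** We show that for $k\le d$ the map
$$\varphi(r_1,\dots,r_k)=\Big(\pi(r_1),\dots,\pi(r_k),\ \sum_tw(r_t)\Big)\in\mathbb R^{10k+d}$$
is sound. For general $k$, splitting the copies into $\lceil k/d\rceil$ groups then gives dimension $d\lceil k/d\rceil+10k\le d+11k$.

Suppose some random pair has a deterministic image and negative excess. Use the notation of § 4.2 for each marginal pair, with a subscript $t$. Let $A$ be the set of critical copies and put $m_A=\sum_{t\in A}m_t$. For $t\in A$, let $v_t$ be the direction of the line $i_t^*$. Define the random variable
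$$Z=2\sum_{t\in A}\mu_t(X\setminus X_{y_t})+\sum_{t\notin A}\|W_t-\overline W_t\|.$$
Summing Lemma 12 over the copies gives $\frac\tau2\,\mathbb EZ<2\varepsilon m_A$. Hence $m_A>0$ and $\mathbb EZ<\delta\tau m_A$.

Let $G$ be the event that $Z\le\delta m_A$ and $i_t=i_t^*$ for all $t\in A$. By Markov's inequality and criticality,
$$\Pr(G^c)\le\tau+k\varepsilon/K\le2\tau.$$
Let $\Sigma$ be the set of sign vectors $(\sigma_t)_{t\in A}$ that occur on $G$. Since $|h_y|\le\frac54$, each $t\in A$ satisfies
$$\big|\mathbb E[\sigma_t\mid G]-\theta(v_t)\big|=\big|\mathbb E[h_{y_t}\mid G]\big|\le\frac{\tau+\frac52\tau}{1-2\tau}\le4\tau.$$
So Lemma 9 applies to $\Sigma$.

The vector $u=\sum_tW_t-\sum_{t\notin A}\overline W_t$ is deterministic. On $G$, each $t\in A$ has
$$\|W_t-m_t\sigma_tv_t\|\le2\delta m_t+2\mu_t(X\setminus X_{y_t}).$$
Together with $Z\le\delta m_A$, this gives
$$\Big\|\sum_{t\in A}m_t\sigma_tv_t-u\Big\|\le3\delta m_A\qquad\text{for all }\sigma\in\Sigma.\tag{5}$$
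Let $q$ be the direction of a copy $t\in A$ with the largest $m_t$. Combine the vectors in (5) using the coefficients that Lemma 9 provides for $q$. The vector $u$ cancels, as do all copies with $v_t\ne q$. We obtain
$$\frac{m_A}d\ \le\ \Big\|\sum_{t\in A:\,v_t=q}m_t\,q\Big\|\ \le\ 3\delta Bm_A=\frac{3m_A}{20d},$$
a contradiction. ∎

## 5. The role of the optimality condition

For polytopes $\mathcal T=(T_y)_{y\in\mathcal Y}$, let $D(\mathcal T)=\{p:\mathbf 0\in\sum_yp_yT_y\}$. Let $\operatorname{od}(\ell)$ be the least dimension in which every level set of the reduced loss has the form $D(\mathcal T)$. Finocchiaro et al. (2020, Theorems 15 and 18) show that $\operatorname{od}(\ell)\le\operatorname{ed}(\ell)$, and that $\operatorname{od}(\ell)$ is exactly the bound given by their quadratic feasibility program.

We first show that these dimensions cannot be lent to a classification task.

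**Proposition 14** *Let $\ell'$ be 0-1 loss on $n$ labels. For every discrete loss $\ell$ and every $\lambda>0$, we have $\operatorname{ed}(\ell\oplus\lambda\ell')\ge\operatorname{od}(\ell)+n-1$.*

**Proof** Assume $\ell$ is non-redundant, and let $L$ embed the sum through $\varphi$. Fix a report $r$ of $\ell$, and let $F=\operatorname{conv}\{\varphi(r,r'):r'\in[n]\}$. These $n$ reports are all optimal for the product of a full-support $p\in\gamma_r$ with the uniform distribution. As in Theorem 5, $L$ is affine on $F$. The $n$ loss vectors are affinely independent, so $\dim F=n-1$.

Set $\overline L(u)_y=\frac1n\sum_{y'}L(u)_{(y,y')}$. On $F$, this function has the constant value $\ell(r)_y+\lambda(1-1/n)$. At a relative interior point $u$ of $F$, the polytopes $T_y=\partial\overline L(u)_y$ therefore lie in a common subspace of codimension $n-1$.

The minimum of $\langle p,\overline L(\cdot)\rangle$ is $H(p)+\lambda(1-1/n)$. So $u$ is a minimizer exactly when $p\in\gamma_r$, which says that $D(\mathcal T)=\gamma_r$. ∎

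The room found in Theorem 7(2) thus consists of dimensions that only monotonicity demands. Sharing among equal copies has no such restriction.

**Proposition 15** *For every $d\ge2$ there is a loss $\ell^\circ$ with $\operatorname{od}(\ell^\circ)\ge d$ and $\operatorname{ed}\big((\ell^\circ)^{\oplus k}\big)\le d+8k$ for all $k$. In particular, $\operatorname{od}$ is not additive.*

**Proof** In Definition 11, keep the points and replace all bets by two reports $g=\pm1$ with $\ell^\circ(g)_y=gh_y$. Drop the three middle coordinates of $\pi$. Then (2) holds with $\beta=\omega=0$, and the rest of the proof of Lemma 12 is unchanged. The argument of § 4.4, now with seven private coordinates, gives the upper bound.

The report $g=1$ is uniquely optimal for each label $(i,-1)$, so it is not redundant. Suppose its level set is $D(\mathcal T)$ for polytopes in $\mathbb R^{d-1}$. Fix a point $x$. Consider probability weights on the pairs $(y,\zeta)$, where $\zeta$ is a vertex of $T_y$. Whenever $\zeta$ has mean zero, the law of $y$ lies in $D(\mathcal T)$, so $\ell^\circ(x)_y-h_y$ has nonnegative mean. By linear programming duality there is $f(x)\in\mathbb R^{d-1}$ with
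$$\langle f(x),\zeta\rangle\le\ell^\circ(x)_y-h_y\qquad\text{for all }y\text{ and all }\zeta\in T_y.$$

Lemma 10 gives a line $i$ and a point $u$ in both hulls $\operatorname{conv}f(X_{i,\pm1})$. Thus $\langle u,\zeta\rangle\le-\varepsilon-h_y$ for $y=(i,\pm1)$ and $\zeta\in T_y$. The balanced distribution $p$ of this line lies in the level set, so $\sum_yp_y\zeta_y=0$ for some $\zeta_y\in T_y$. Averaging the two inequalities gives $0\le-\varepsilon$, a contradiction. ∎

## 6. Discussion

The embedding dimension of a task need not reflect what that task adds to a larger problem. By Corollary 8, even 0-1 loss on $n$ labels, which needs $n-1$ dimensions alone (Ramaswamy and Agarwal, 2016), adds nothing beside a suitable task. By Proposition 15, lower bounds from the quadratic feasibility program cannot be added across tasks.

Our losses are large and come from a probabilistic argument. Their lower bounds concern embeddings, and we do not claim them for arbitrary calibrated convex surrogates. The upper bounds do give calibrated polyhedral surrogates.

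**Future Work.** Additivity holds for tasks of dimension at most two, and we do not know the first dimension at which it fails. The least $c$ for which losses of arbitrarily large dimension satisfy $\operatorname{ed}(\ell^{\oplus k})\le\operatorname{ed}(\ell)+ck$ for all $k$ lies between $2$ and $8$, by Theorem 5 and Proposition 15. It also remains open whether a nontrivial loss can satisfy $\operatorname{ed}(\ell\oplus\ell)=\operatorname{ed}(\ell)$.

## Appendix A. Omitted proofs

**Proof of Lemma 4** (i) ⟹ (ii). Let $L$ embed the reduced loss through $\varphi$, padding with unused coordinates if necessary. By the minimax theorem, each deleted report $r$ satisfies $\ell(r)\ge\ell(\mu_r)$ coordinatewise for some mixture $\mu_r$ of retained reports. Put $\varphi(r)=\varphi(\mu_r)$. Convexity gives $L(\varphi(\mu))\le\ell(\mu)$ for all $\mu$.

Rescale $\mathbb R^D$ so that $\|\varphi(r)\|\le1$. Let $\eta$ be a common Lipschitz constant for the coordinates of $L$. Then
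$$\mathbb E\,\ell(\mu)_y\ge\langle p,L(u)\rangle-\eta\,\mathbb E\|\varphi(\mu)-u\|\ge H(p)-\eta\,\mathbb E\|\varphi(\mu)-u\|.$$

(ii) ⟹ (iii) is immediate.

(iii) ⟹ (i). Given a sound $\varphi$, define the polyhedral surrogate
$$L(u)_y=\min_{\mu\in\Delta_{\mathcal R}}\big\{\ell(\mu)_y+\Lambda\|\varphi(\mu)-u\|_1\big\}.$$
For fixed $p$, consider minimizing $\sum_yp_y\ell(\mu_y)_y$ over $u$ and $(\mu_y)$, subject to $\varphi(\mu_y)=u$ for $y\in\operatorname{supp}p$. By soundness, this linear program has value $H(p)$. By duality, $\min_u\langle p,L(u)\rangle=H(p)$ once $\Lambda$ is large enough.

Choose $\Lambda$ to work at all vertices of all level sets. The Bayes risk of $L$ is concave, so it is at least $H$ everywhere. It is also at most $H$, because $L(\varphi(r))\le\ell(r)$.

A retained report $r$ is optimal for some full-support $p$, which forces $L(\varphi(r))=\ell(r)$. Hence $\varphi$ is injective on the retained reports. Equality of the Bayes risks gives the remaining condition of Definition 1. ∎

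**Proof of Lemma 6** Join two reports when both are optimal for some full-support distribution. This intersection graph is connected, because the level sets form a finite closed cover of the open simplex and each meets it. If $\operatorname{ed}(\ell)\ge1$ there are at least two reports, and any edge gives the required segment.

Suppose $\operatorname{ed}(\ell)\ge2$. By non-redundancy, no three loss vectors are collinear. If three reports tie at a full-support distribution, their mixtures form a triangle on which $\ell$ is injective. This triangle contains a triod.

Assume there is no such tie, and let $\{r,s\}$ be an edge. Let $P$ be the convex set of full-support $p$ with $\langle p,\ell(r)-\ell(s)\rangle=0$. The subset of $P$ on which $r$ and $s$ are optimal is nonempty and relatively closed. It is also relatively open, because all other reports are strictly worse on it. So it is all of $P$.

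Within the open simplex, every other level set therefore lies strictly on one side of $P$. Thus every edge is a bridge, and the graph is a tree. A loss whose intersection graph is a path is 1-embeddable (Finocchiaro et al., 2020, Theorem 12), so some vertex has degree at least three. Three of its edges give a triod of efficient mixtures. Since no three loss vectors are collinear, $\ell$ is injective on it. ∎
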